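# Tight sample complexity of mini-batch Nesterov's smoothing with a sampled operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies convex composite problems whose nonsmooth term has a max structure with an affine operator that is the mean of a random operator of bounded variance. We consider all randomized methods that see this operator only through Nesterov's smoothing of weighted mini-batch averages. Suppose that each sample may take part in at most $r$ iterations. In sufficiently high dimension, the number of samples needed for accuracy $\epsilon$ is then of order $\epsilon^{-4}r^{-2}+\epsilon^{-2}$. A two-level method attains this order in $O(1/\epsilon)$ iterations. In particular, smoothing with fresh mini-batches needs order $\epsilon^{-4}$ samples, even with multilevel debiasing, whereas primal-dual methods need only order $\epsilon^{-2}$. With unlimited reuse, the optimal sum of the batch sizes is of order $\epsilon^{-3}$. These results concern the Euclidean prox-function. For bounded smoothing parameters and weights, the lower bounds extend to every prox-function on the dual ball whose range is bounded independently of the dimension.

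**Keywords:** Convex stochastic programming · Nesterov's smoothing · Mini-batch · Sample reuse · Lower complexity bound

## 1 Introduction

We study the convex composite problem
$$\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\tag{1}$$
where $X=\{x\in\mathbb R^n:\|x\|\le R\}$, $f$ is a known convex function with $L_f$-Lipschitz gradient, and
$$h(x)=\max_{u\in U}\{\langle Ax+b,u\rangle-Q(u)\},\qquad (A,b)=E[(A_\xi,b_\xi)].\tag{2}$$
Here $U$ is a compact convex subset of $\{u\in\mathbb R^q:\|u\|\le\rho\}$, and $Q$ is continuous and convex. The pair $(A,b)$ is unknown and must be estimated from independent copies of $\xi$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption 1.** There are constants $a,s>0$ such that

a) $\|A_\xi\|\le a$ almost surely;

b) $E\big[R^2\|A_\xi-A\|_F^2+\|b_\xi-b\|^2\big]\le s^2$.

We write $G:=a\rho R$ and $S:=\rho s$. A random point $\widehat x\in X$ is an $\epsilon$-approximate solution if $E[\psi(\widehat x)]-\psi^*\le\epsilon$.

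Nesterov [10] replaces $h$ by a smooth function $h_\mu$ and solves the deterministic problem in $O(1/\epsilon)$ iterations. Wang, Zhang, Wang and Shao [16] proposed a mini-batch stochastic version, the MSNS method. It takes $O(\epsilon^{-2})$ iterations with batches of size $O(\epsilon^{-1})$, hence $O(\epsilon^{-3})$ oracle calls. The SSAG method of Wang and Zhang [15] improves this to $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-2})$ calls. Both results assume an unbiased estimator of $\nabla h_\mu$ whose variance is bounded uniformly in $\mu$.

Our question comes from Section 4 of [16]. There the operator is taken to be $A=E[A_\xi]$, and the function (2) is identified with the expectation of the sampled maxima. These functions differ in general: for $U=[0,1]$, $Q=0$, $b_\xi=0$ and equiprobable $A_\xi=\pm1$, they are $0$ and $|x|/2$. For the expected maximum, smoothing each sample gives the required estimator. For (2), which has the max structure used in the analysis of [16], it gives a biased one. We ask how few samples any smoothing method can use for (2).

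Some upper bounds are known. Inserting a batch average of size $O(\epsilon^{-2})$ into a subgradient method costs $O(\epsilon^{-4})$ samples; see Hu et al. [4] and Zhang and Lan [18]. Methods that keep a dual iterate are much cheaper. For $f=Q=0$, mini-batch stochastic mirror-prox [5] takes $O(G/\epsilon)$ iterations and $O(G/\epsilon+S^2/\epsilon^2)$ samples, each used once. More general compositions are treated in [18].

The closest lower bound we know is that of [4]. It concerns an abstract oracle with prescribed bias and variance, and is applied to one algorithm with a fixed batch size. It does not exclude gains from smoothing, from varying the batch size, or from multilevel Monte Carlo debiasing [2]. Such gains occur elsewhere: for the conditional value at risk, debiasing brings the cost of batch estimators down to nearly $\epsilon^{-2}$ [7].

We show that none of these devices improves the order of the sample complexity for (2), and we determine how much is gained by reusing samples. Let $f=0$, let $\epsilon\le\min\{G,S\}/500$, and let the dimensions be large. For the smoothing methods of Definition 1 below, Theorems 1 and 2 give the following optimal orders.

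| Resource | Optimal order |
|---|---|
| Samples, each used in one iteration | $G^2S^2/\epsilon^4$ |
| Samples, each used in at most $r$ iterations | $G^2S^2/(r^2\epsilon^4)+S^2/\epsilon^2$ |
| Sum of the batch sizes, with unlimited reuse | $GS^2/\epsilon^3$ |
| Iterations | $G/\epsilon$ |

For every $r$, one method attains the sample bound and the iteration bound together. The last line is classical in related oracle models [9, 11]; our contribution is the first three. Theorem 3 extends the lower bounds to other prox-functions.

The theorems of [15, 16] assume their oracle and are not contradicted. However, their counts $\epsilon^{-2}$ and $\epsilon^{-3}$ cannot be realized as numbers of samples for (2) by smoothing fresh mini-batches.

Section 2 defines the class of methods. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Preliminaries

Except in Section 4.3, we use the prox-function $\omega(u)=\frac12\|u\|^2$, as in the application in [16]. For $\mu\ge0$ put
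$$\mathcal L_\mu(x,u):=f(x)+\langle Ax+b,u\rangle-Q(u)-\mu\omega(u),$$
$$\psi_\mu(x):=\max_{u\in U}\mathcal L_\mu(x,u),\qquad \phi(u):=\min_{x\in X}\mathcal L_0(x,u).$$
Then $\phi(u)\le\psi^*$ for $u\in U$, and
$$\psi_\mu\le\psi\le\psi_\mu+\mu\rho^2/2.\tag{3}$$
For $\mu>0$ the maximizer $u_\mu(x)$ is unique. By Theorem 1 of [10], $\nabla\psi_\mu(x)=\nabla f(x)+A^Tu_\mu(x)$, and this gradient is Lipschitz continuous with constant
$$L:=L_f+a^2/\mu.$$
The same holds when $(A,b)$ is replaced by a sample average.

**Definition 1.** Let $\xi_1,\dots,\xi_M$ be independent copies of $\xi$. A *smoothing method* knows $X,U,Q,f$ and the constants above. In each iteration it uses its random seed and the answers from earlier iterations to choose

- a mini-batch $B\subseteq\{1,\dots,M\}$, and
- a finite list of queries $(x,\mu,c)$ with $x\in X$, $\mu>0$, $c\in\mathbb R^B$ and $\sum_{l\in B}c_l=1$.

For each query, with $(\widehat A,\widehat b)=\sum_{l\in B}c_l(A_{\xi_l},b_{\xi_l})$, the oracle solves
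$$\max_{u\in U}\{\langle\widehat Ax+\widehat b,u\rangle-Q(u)-\mu\omega(u)\}.\tag{4}$$
It returns the optimal value, the maximizer $u$ and the gradient $\widehat A^Tu$. At the end the method outputs a point of $X$.

The method has *budget* $(N,M,r,W,T)$ if, on every run, it makes at most $N$ iterations and $T$ queries, each of the $M$ indices lies in at most $r$ mini-batches, and the batch sizes sum to at most $W$.

**Remark 1.** The weights may be negative, and a batch may be queried at many points and with many values of $\mu$. Thus $r=1$ already covers:

- averaging the smoothed gradients of single samples;
- smoothing the batch average;
- jackknife, extrapolation and multilevel estimators;
- gradient differences computed on a common batch.

Applying the method of [10] to one sample average approximation corresponds to $r=N$. Methods that move the center of $\omega$ to a dual iterate lie outside the class. So, in general, do methods that keep a running average of $A_\xi x+b_\xi$, as in [14].

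## 3 A Mini-batch Smoothing Method with Sample Reuse

The method draws $K$ mini-batches and makes $r$ accelerated steps on each. Taking proximal steps on a mini-batch is the idea of minibatch-prox [13], and nesting two accelerated loops follows accelerated gradient sliding [6]. The inner loop is the scheme of [10] in Tseng's one-projection form [12].

Put $\Gamma_t=t(t+1)/2$ and $\tau_t=2/(t+1)$. Let $\varphi$ be convex with $L'$-Lipschitz gradient on $X$, let $y_0=z_0\in X$, and set $\beta=2L'/\Gamma_r$. For $t=1,\dots,r$ compute
$$\begin{aligned}
x_t&=(1-\tau_t)y_{t-1}+\tau_tz_{t-1},\qquad l_t(z):=\varphi(x_t)+\langle\nabla\varphi(x_t),z-x_t\rangle,\\
z_t&=\arg\min_{z\in X}\Big\{\pi_t(z):=L'\|z-z_0\|^2+\sum_{i=1}^t i\big[l_i(z)+\tfrac\beta2\|z-z_0\|^2\big]\Big\},\\
y_t&=(1-\tau_t)y_{t-1}+\tau_tz_t.
\end{aligned}\tag{5}$$

**Lemma 1.** Let $\bar l=\Gamma_r^{-1}\sum_{t=1}^r t\,l_t$. For every $z\in X$,
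$$2\varphi(y_r)-\bar l(y_r)\le\bar l(z)+\beta\big(\|z-z_0\|^2-\|z-z_r\|^2\big).$$

*Proof.* Let $F=\varphi+\frac\beta2\|\cdot-z_0\|^2$. We show by induction that $\Gamma_tF(y_t)\le\pi_t(z_t)$. This is trivial for $t=0$. For $t\ge1$, the strong convexity of $\pi_{t-1}$, the induction hypothesis and $\varphi\ge l_t$ give
$$\begin{aligned}
\pi_t(z_t)&\ge\Gamma_{t-1}F(y_{t-1})+t\big[l_t(z_t)+\tfrac\beta2\|z_t-z_0\|^2\big]+L'\|z_t-z_{t-1}\|^2\\
&\ge\Gamma_t\big[l_t(y_t)+\tfrac\beta2\|y_t-z_0\|^2\big]+L'\tau_t^{-2}\|y_t-x_t\|^2\ \ge\ \Gamma_tF(y_t).
\end{aligned}$$
The last step uses $\Gamma_t\tau_t^2\le2$ and the smoothness of $\varphi$.

The function $\pi_r/\Gamma_r=\bar l+\beta\|\cdot-z_0\|^2$ is $2\beta$-strongly convex and is minimized over $X$ at $z_r$. Hence
$$\varphi(y_r)+\tfrac\beta2\|y_r-z_0\|^2\le\bar l(z)+\beta\big(\|z-z_0\|^2-\|z-z_r\|^2\big).$$
Taking $z=y_r$ gives $\varphi(y_r)-\bar l(y_r)\le\frac\beta2\|y_r-z_0\|^2$. Substituting this into the left-hand side proves the lemma. ∎

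**Algorithm 1.** Given $\mu$, $r$, $K$ and a batch size $m$, set $\bar x_0=v_0=0$. For $k=1,\dots,K$:

1. Draw $m$ fresh samples. Let $(\widehat A_k,\widehat b_k)$ be their average, and let $\widehat\psi_k$ be $\psi_\mu$ with this average in place of $(A,b)$.
2. Let $P_k(z)=(1-\tau_k)\bar x_{k-1}+\tau_kz$. Run (5) with $\varphi=\widehat\psi_k\circ P_k$, $L'=2L/\Gamma_k$ and $z_0=v_{k-1}$. Let $u_{k,t}$ be the maximizer returned at $P_k(x_t)$.
3. Set $\bar x_k=P_k(y_r)$, $v_k=z_r$ and $\bar u_k=\Gamma_r^{-1}\sum_t t\,u_{k,t}$.

**Output:** $\widehat x=\bar x_K$ and $\widehat u=\Gamma_K^{-1}\sum_k k\,\bar u_k$.

The choice of $L'$ is valid because $\tau_k^2\le2/\Gamma_k$. This is a smoothing method with $N=Kr$, $M=Km$ and $W=Kmr$. Put
$$\Delta_k:=R\|\widehat A_k-A\|+\|\widehat b_k-b\|.$$
Assumption 1 gives $E[\Delta_k^2]\le2s^2/m$.

**Proposition 1.** For every realization of the samples, every $k$ and every $z\in X$,
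$$\psi_\mu(\bar x_k)\le(1-\tau_k)\psi_\mu(\bar x_{k-1})+\tau_k\mathcal L_0(z,\bar u_k)+D_k+2\tau_k\rho\Delta_k+\frac{\Delta_k^2}{\mu},$$
where $D_k=\frac{4L}{\Gamma_k\Gamma_r}\big(\|z-v_{k-1}\|^2-\|z-v_k\|^2\big)$.

*Proof.* Let $e(x)=(\widehat A_k-A)x+\widehat b_k-b$ and $\widehat{\mathcal L}(x,u)=\mathcal L_\mu(x,u)+\langle e(x),u\rangle$. The gradient formula and the convexity of $f$ give $l_t\le\widehat{\mathcal L}(P_k(\cdot),u_{k,t})$. By concavity in $u$, $\bar l\le\widehat{\mathcal L}(P_k(\cdot),\bar u_k)$. Lemma 1 therefore yields
$$2\widehat\psi_k(\bar x_k)-\widehat{\mathcal L}(\bar x_k,\bar u_k)\le\widehat{\mathcal L}(P_k(z),\bar u_k)+D_k.\tag{6}$$

Let $u'$ maximize $\widehat{\mathcal L}(\bar x_k,\cdot)$ over $U$. Strong concavity gives
$$\widehat\psi_k(\bar x_k)\ge\widehat{\mathcal L}(\bar x_k,u)+\tfrac\mu2\|u-u'\|^2,\qquad u\in U.$$
Apply this to $u=\bar u_k$ and to $u^\circ:=u_\mu(\bar x_k)$, and add. It follows that the left-hand side of (6) is at least
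$$\psi_\mu(\bar x_k)+\langle e(\bar x_k),u^\circ\rangle+\tfrac\mu4\|\bar u_k-u^\circ\|^2.$$
Consequently
$$\begin{aligned}
\psi_\mu(\bar x_k)\le{}&\mathcal L_\mu(P_k(z),\bar u_k)+D_k+\langle e(P_k(z))-e(\bar x_k),\bar u_k\rangle\\
&+\langle e(\bar x_k),\bar u_k-u^\circ\rangle-\tfrac\mu4\|\bar u_k-u^\circ\|^2.
\end{aligned}$$
Since $\|P_k(z)-\bar x_k\|\le2\tau_kR$, the first inner product is at most $2\tau_k\rho\Delta_k$. Since $\|e(\bar x_k)\|\le\Delta_k$, the second line is at most $\Delta_k^2/\mu$. Convexity of $\mathcal L_\mu$ in $x$ and $\mathcal L_\mu\le\mathcal L_0$ finish the proof. ∎

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$E[\psi(\widehat x)-\phi(\widehat u)]\le\frac{\mu\rho^2}2+\frac{16LR^2}{K^2r^2}+\frac{3S}{\sqrt m}+\frac{2Ks^2}{m\mu}.\tag{7}$$
Let $N_\epsilon=\lceil\max\{16G/\epsilon,\,12R\sqrt{L_f/\epsilon}\}\rceil$, replace $r$ by $\min\{r,N_\epsilon\}$, and choose
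$$\mu=\frac{\epsilon}{2\rho^2},\qquad K=\Big\lceil\frac{N_\epsilon}r\Big\rceil,\qquad m=\Big\lceil\frac{64KS^2}{\epsilon^2}\Big\rceil.$$
Then the expected duality gap is at most $\epsilon$. If also $\epsilon\le\min\{G,S\}$ and $\epsilon L_fR^2\le G^2$, then
$$N=O\Big(\frac G\epsilon\Big),\qquad M=O\Big(\frac{S^2}{\epsilon^2}\max\Big\{1,\frac{G^2}{r^2\epsilon^2}\Big\}\Big),$$
and $W=O(GS^2/\epsilon^3)$ when $r=N_\epsilon$.

*Proof.* Multiply Proposition 1 by $\Gamma_k$ and sum over $k$, using $\Gamma_k(1-\tau_k)=\Gamma_{k-1}$ and $\Gamma_k\tau_k=k$. By concavity in $u$, for every $z\in X$,
$$\psi_\mu(\widehat x)\le\mathcal L_0(z,\widehat u)+\frac{4LR^2}{\Gamma_K\Gamma_r}+\frac1{\Gamma_K}\sum_{k=1}^K\Big(2k\rho\Delta_k+\frac{\Gamma_k\Delta_k^2}\mu\Big).$$
This holds for every realization, so we may minimize over $z$ before taking expectations. Together with (3), this gives (7).

With the stated parameters, the right-hand side of (7) is at most $(\frac14+\frac18+\frac19+\frac38+\frac1{16})\epsilon<\epsilon$. The complexity bounds follow from $N=Kr\le2N_\epsilon$, $M=Km$ and $W=rM$. ∎

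**Remark 2.** The last term of (7) is the usual accumulation of errors in accelerated methods [3]. Here it grows with the number $K$ of batches rather than the number $Kr$ of iterations. This is the source of the factor $r^{-2}$.

## 4 Lower Complexity Bounds

We use three standard devices: a difference operator [9, 11], a random rotation [17], and noise carried by rare events [1]. The new ingredient is a set $U$ on which the noise confines the maximizer of (4) to a few vertices, for every $\mu$ and every choice of weights. The local notation of Section 3 is not used here.

The substitution $x=Rx'$, $u=\frac\rho2u'$, $A_\xi=\frac a2A'_\xi$, $b_\xi=\frac{aR}2b'_\xi$ rescales $\mu$ and divides $h$, $\epsilon$, $G$ and $S$ by $G/4$. We may therefore assume
$$R=1,\qquad a=\rho=2,\qquad G=4,\qquad S=2s.$$

### 4.1 The construction

Fix integers $J,k\ge1$ and $\gamma\in(0,1]$, and put
$$\eta=\frac\gamma{40},\qquad\zeta=\frac{\eta}{12Jk^2}.$$
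An index $i=(g,j)$ consists of a *group* $g\in\{1,\dots,J\}$ and a *level* $j\in\{1,\dots,k\}$.

The dual space is $\mathbb R\times\mathbb R\times\mathbb R^{Jk}\times\mathbb R^J$. Let $\chi_{g,j}\in\mathbb R^{Jk}$ be the indicator vector of $\{(g,j'):j'\ge j\}$, and define
$$u_{g,j}=\big(1,\,1,\,\chi_{g,j}/\sqrt k,\,0\big).$$
For a set $I$ of indices, let
$$U(I)=\operatorname{conv}\Big(\{0\}\cup\{u_i:i\in I\}\cup\{(1,0,0,w):\|w\|\le1\}\Big).$$
Let $U_0$ be this set when $I$ contains all indices. Its points have norm at most $\sqrt3$.

Let $\mathbf e_0$ and the $\mathbf e_{g,j}$ form the standard basis of $\mathbb R^{n_1}$, where $n_1=1+Jk$. With the convention $z_{g,k+1}=0$, define
$$A_0z=\big(0,\ \gamma z_0,\ (z_{g,j}-z_{g,j+1})_{g,j},\ 0\big).$$
Then $\|A_0\|\le2$, $A_0^T(1,0,0,w)=0$, and
$$\alpha_i:=A_0^Tu_i=\gamma\mathbf e_0+\mathbf e_i/\sqrt k.$$
For $\ell,e\in\mathbb R^J$, write $\bar\ell=\sum_g\ell_g$ and define the offset
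$$b(\ell,e)=\big(0,\ \bar\ell-\eta,\ (\ell_g/\sqrt k)_{g,j},\ e\big).$$
This map is affine, and
$$\langle b(\ell,e),u_{g,j}\rangle=\bar\ell-\eta+\tfrac{k-j+1}{k}\,\ell_g.\tag{8}$$

A solution will be $-\mathbf e_0$, in coordinates hidden by a rotation. To approach it, a method must average many of the vectors $\alpha_i$. The term $\bar\ell$ in (8) makes all the vertices $u_i$ attractive. It comes only with an extra reward for the groups with $\ell_g>0$, and we show that the maximizer enters no other new group.

Given counters $t_g\in\{0,\dots,k\}$, let $I=\{(g,j):j\le t_g\}$ and $Z_I=\operatorname{span}\{\alpha_i:i\in I\}$. We shall always have
$$\gamma^2k|I|\le1/16.\tag{9}$$
Call $z$ *$I$-regular* if $\|z\|\le1$ and $\operatorname{dist}(z,Z_I)\le\zeta/4$.

Write the projection of such a point on $Z_I$ as $k\sum_{i\in I}\delta_i\alpha_i$. Set $\delta_i=0$ for $i\notin I$, and set $C=\gamma^2k\sum_i\delta_i$. The projection has norm at most one, so $k\sum_i\delta_i^2\le1$. Using $\|\alpha_i\|\le2$, the Cauchy–Schwarz inequality and (9), we obtain
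$$|\langle\alpha_i,z\rangle-C-\delta_i|\le\zeta/2\quad\text{for all }i,\qquad |C|\le\gamma^2\sqrt{k|I|}\le\gamma/4.\tag{10}$$

The next proposition allows a perturbation $d$ of the optimality condition, which is needed in Section 4.3.

**Proposition 2.** Assume (9). Let $z$ be $I$-regular, and suppose that $t_g<k$ whenever $\ell_g>0$. Let $\mu'\ge0$ and $\|d\|\le\zeta/4$, and let $u\in U_0$ satisfy
$$\langle V,u'-u\rangle\le0\quad\text{for all }u'\in U_0,\qquad V:=A_0z+b(\ell,e)+d-\mu'u.\tag{11}$$
Then

(a) $u\in U\big(I\cup\{(g,t_g+1):\ell_g>0\}\big)$;

(b) if $\|e\|>2\gamma+4\|\ell\|_1$, then $u\in U(I)$.

*Proof.* Write $u=\sum_i\lambda_iu_i+\theta_0(1,0,0,w)$, with $\|w\|\le1$ and nonnegative coefficients of sum at most one. Put
$$\Lambda_{g,j}=\sum_{j'\le j}\lambda_{g,j'},\qquad\theta_g=\Lambda_{g,k},\qquad\theta=\sum_{g=1}^J\theta_g,\qquad Y_{g,j}=\frac1k\sum_{j'=j}^k(\ell_g-\mu'\Lambda_{g,j'}).$$
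By (11), $\kappa:=\langle V,u\rangle$ is the maximum of $\langle V,\cdot\rangle$ on $U_0$. Thus $\kappa\ge0$ and $\langle V,u_i\rangle\le\kappa$, with equality if $\lambda_i>0$. Define
$$\nu=\kappa+\mu'(2\theta+\theta_0),\qquad\tau=\nu-C-\bar\ell+\eta.$$
Note that $\langle u,u_{g,j}\rangle=2\theta+\theta_0+\frac1k\sum_{j'\ge j}\Lambda_{g,j'}$. By (8) and (10), the number $\langle V,u_i\rangle-\kappa$ differs from $\delta_i+Y_i-\tau$ by at most $\zeta$. Hence
$$\delta_i+Y_i\le\tau+\zeta\ \text{ for all }i,\qquad\delta_i+Y_i\ge\tau-\zeta\ \text{ if }\lambda_i>0.\tag{12}$$

We first show that
$$\tau>3k\zeta.\tag{13}$$
Suppose not. Put $H_g=\ell_g-\mu'\theta_g$ and $\bar\delta_g=\max\{0,\delta_{g,1},\dots,\delta_{g,k}\}$. Since $\Lambda_{g,j}\le\theta_g$, (12) gives
$$\delta_{g,j}+\tfrac{k-j+1}kH_g\le4k\zeta\qquad\text{for all }g,j.$$
There are two cases.

- If $H_g\le0$, this implies $\bar\delta_g+H_g\le4k\zeta$.
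- If $H_g>0$, it implies $\bar\delta_g\le4k\zeta$. Moreover $\ell_g>0$, so $t_g<k$ and $\delta_{g,k}=0$. Taking $j=k$ gives $H_g\le4k^2\zeta$.

In both cases $\bar\delta_g+H_g\le8k^2\zeta$. Also $\nu\ge\mu'\theta$, and (9) gives $C\le\sum_g\bar\delta_g$. Therefore
$$\tau\ge\eta-\sum_g(\bar\delta_g+H_g)\ge4Jk^2\zeta>3k\zeta.$$
This contradiction proves (13).

Now let $(g,j)\notin I$ have $\lambda_{g,j}>0$. By (12) and (13), $Y_{g,j}\ge\tau-\zeta>0$, so $\ell_g>0$. Suppose that $j>t_g+1$, so that $(g,j-1)\notin I$. The terms $\ell_g-\mu'\Lambda_{g,j'}$ are nonincreasing in $j'$. The term with $j'=j-1$ is therefore at least the average of the later ones, and
$$\tau+\zeta\ge Y_{g,j-1}\ge(1+1/k)Y_{g,j}\ge(1+1/k)(\tau-\zeta).$$
This gives $\tau\le(2k+1)\zeta$, contrary to (13). Hence $j=t_g+1$, which proves (a).

For (b), suppose that such an index exists. Then $\tau\le\ell_g+\zeta$, so
$$\nu\le\gamma+2\|\ell\|_1+\zeta-\eta.$$
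On the other hand, testing (11) with $u'=(1,0,0,e/\|e\|)$ gives
$$\|e\|\le\kappa+\mu'(\theta+2\theta_0)+\zeta\le2\nu+\zeta.$$
Since $3\zeta\le2\eta$, we obtain $\|e\|\le2\gamma+4\|\ell\|_1$, contrary to the hypothesis of (b). ∎

### 4.2 The Euclidean prox-function

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le\min\{G,S\}/500$, and let $n$ and $q$ exceed a fixed polynomial in $M,r,T$ and $G/\epsilon$. Suppose that a smoothing method with budget $(N,M,r,W,T)$ finds an $\epsilon$-approximate solution of every problem (1)–(2) in these dimensions that satisfies Assumption 1 and has $f=Q=0$. Then
$$M\ge c_0\frac{S^2}{\epsilon^2}\max\Big\{1,\frac{G^2}{r^2\epsilon^2}\Big\},\qquad N\ge c_0\frac G\epsilon,\qquad W\ge c_0\frac{GS^2}{\epsilon^3}.\tag{14}$$
This remains true if the method is told $b_{\xi_1},\dots,b_{\xi_M}$ in advance.

*Proof.* Put $\gamma=7\epsilon$, $J=10M^2$ and $p=\gamma^2/(2s^2)$. The bound on $\epsilon$ gives $\gamma\le1/16$ and $p\le1$. It suffices to show that the method fails in each of the cases
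$$\text{(i) } M\le\frac1{10p}\max\Big\{1,\frac1{16\gamma^2r^2}\Big\},\qquad\text{(ii) } N\le\frac1{8\gamma},\qquad\text{(iii) } W\le\frac{s^2}{128\gamma^3}.$$
In case (i) let $k=r$. In the other cases let $k=\lfloor1/(4\gamma)\rfloor$, so that $k-1\ge1/(8\gamma)$.

*The instances.* Let $O$ be a uniformly random $n\times n_1$ matrix with orthonormal columns. Take $U=U_0$, padded with zero coordinates if necessary. Let $A_\xi=A_0O^T$ for all $\xi$, and let $b_\xi=b(\ell_\xi,e_\xi)$. In the following, $g$ is uniform on $\{1,\dots,J\}$ and is called the *mark* of the sample, and $\mathbf 1_g$ is the $g$-th unit vector of $\mathbb R^J$.

- Case (i): $(\ell_\xi,e_\xi)=(\frac\gamma{2p}\mathbf 1_g,0)$ with probability $p$. Otherwise it is $(0,0)$, and the sample has no mark.
- Case (ii): $(\ell_\xi,e_\xi)=(\frac\gamma2\mathbf 1_1,0)$, and no sample has a mark.
- Case (iii): $(\ell_\xi,e_\xi)=(\frac\gamma2\mathbf 1_1,\pm s\mathbf 1_g)$, with a uniform sign.

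The variance of $b_\xi$ is at most $2p(\gamma/(2p))^2=s^2$ in case (i), zero in case (ii), and $s^2$ in case (iii). Thus Assumption 1 holds for every $O$.

In all cases $E[e_\xi]=0$, and $E[\ell_\xi]$ is nonnegative with sum $\gamma/2$. By (8), $h(-O\mathbf e_0)=0$. Since $0\in U$, it follows that $\psi^*=0$.

Suppose that (9) holds, that $O^Tx$ is $I$-regular, and that some index $i$ is not in $I$. Evaluating (2) at $u_i$ and using (8) and (10), we find
$$h(x)\ge-\gamma/4-\zeta/2+\gamma/2-\eta\ge\gamma/5.\tag{15}$$

*The samples.* Two samples share a mark with probability at most $M^2/(2J)=0.05$. In case (i), let $m_0$ be the number of marked samples. It is an integer with mean $pM$, so Markov's inequality gives
$$P\big(m_0>1/(16\gamma^2r^2)\big)\le pM\min\{1,16\gamma^2r^2\}\le0.1.$$
With probability at least $0.85$ neither event occurs. Fix such samples, and fix the random seed of the method.

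*A simulated oracle.* Start with all counters equal to zero. When the method announces a batch $B$ and its queries, update the counters as follows.

- Case (i): increase $t_g$ by one for each mark $g$ occurring in $B$.
- Case (ii): increase $t_1$ by one.
- Case (iii): increase $t_1$ by one if $|B|\ge s^2/(16\gamma^2)$.

Let $I$ and $I^+$ be the index sets before and after the update. The simulated oracle answers all queries of this iteration by solving (4) over $U(I^+)$ instead of $U_0$.

Run the method against this oracle, stopping it with output $0$ if it would exceed its budget. In case (i) we always have $|I^+|\le rm_0$. In cases (ii) and (iii) we always have $|I^+|\le k-1$. Hence (9) holds throughout, and some group never enters $I^+$.

The simulated answers depend on $O$ only through its restriction to $Z_{I^+}$. Thus a query point $x$, and the event that it is asked when the index set equals a given $I$, are determined by the restriction of $O$ to $Z_I$. Given this restriction, $O$ maps $Z_I^\perp$ into $(OZ_I)^\perp$ by a uniformly random isometry. Therefore
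$$E\big[\operatorname{dist}(O^Tx,Z_I)^2\ \big|\ O|_{Z_I}\big]\le\frac{n_1-|I|}{n-|I|}\le\frac{n_1}n.$$
The same holds for the output and the final index set.

Let $n\ge320(T+1)n_1/\zeta^2$. By Markov's inequality and a union bound, with probability at least $0.95$ all these points $O^Tx$ are regular for their respective sets $I$.

*The simulation is exact on this event.* Consider a query. Its offset is $b(\ell,e)$ with $(\ell,e)=\sum_{l\in B}c_l(\ell_{\xi_l},e_{\xi_l})$. The true maximizer $u$ satisfies (11) with $z=O^Tx$, $d=0$ and $\mu'=\mu$.

In case (i), $\ell_g>0$ implies that the unique sample with mark $g$ is in $B$. That sample was in at most $r-1$ earlier batches, so $t_g<k$. In the other cases $\ell=\frac\gamma2\mathbf 1_1$ and $t_1<k$. Proposition 2(a) thus gives $u\in U(I^+)$, except possibly in case (iii) with $|B|<s^2/(16\gamma^2)$.

In that remaining situation the marks are distinct and $\sum_lc_l=1$, so
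$$\|e\|=s\|c\|\ge s/\sqrt{|B|}>4\gamma=2\gamma+4\|\ell\|_1.$$
Proposition 2(b) gives $u\in U(I)$.

By uniqueness of the maximizer, the true and simulated answers agree. By induction over the iterations, so do the two runs. By (15), the error is at least $\gamma/5$ with probability at least $0.85\cdot0.95>0.8$. Its expectation, averaged over $O$, exceeds $0.16\gamma>\epsilon$. Hence the method fails for some fixed $O$. ∎

**Remark 3.** Multilevel estimators use random batch sizes. Suppose that $N,M,W,T$ bound only the expected costs, with samples numbered in order of first use. Stop the method when it would exceed one of these bounds a hundredfold. This changes the run with probability at most $0.04$. Since $0.76\gamma/5>\epsilon$, (14) still holds with a smaller $c_0$.

### 4.3 Other prox-functions

One may hope to avoid Theorem 2 by a better choice of $\omega$. We now let $U$ be the whole ball and allow a general prox-function, chosen before $Q$ is known.

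We use the following form of Dvoretzky's theorem, due to Milman [8]. Fix $q_1$, $\Lambda$ and $\delta>0$, and let $F$ be $\Lambda$-Lipschitz on the unit sphere of $\mathbb R^q$. Consider the event that $F$ is within $\delta$ of its mean on the whole unit sphere of a uniformly random $q_1$-dimensional subspace. Its probability tends to one as $q\to\infty$, uniformly in $F$.

**Lemma 2.** Given $q_1$, $\Lambda$ and $\delta>0$, the following holds for all sufficiently large $q$. For every convex $\Lambda$-Lipschitz function $\omega$ on $\{u\in\mathbb R^q:\|u\|\le\sqrt3\}$, there is a $q_1$-dimensional subspace $\mathcal E$ such that
$$\omega(u')-\omega(u)\le\delta\|u\|\qquad\text{for all }u,u'\in\mathcal E\text{ with }\|u\|=\|u'\|\le\sqrt3.$$

*Proof.* For unit vectors $w$ and $0<t\le\sqrt3$, put $F_t(w)=(\omega(tw)-\omega(0))/t$. By convexity $F_t$ is nondecreasing in $t$; let $F_0$ be its limit as $t\downarrow0$. Every $F_t$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ in absolute value.

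The mean of $F_t$ is continuous and nondecreasing on $[0,\sqrt3]$. We can therefore choose at most $6\Lambda/\delta+2$ grid points, including both endpoints, with consecutive means differing by at most $\delta/3$. For large $q$ there is a subspace $\mathcal E$ on whose unit sphere each corresponding $F_t$ is within $\delta/3$ of its mean. By monotonicity in $t$, every $F_t$ then varies by at most $\delta$ on that sphere. ∎

**Theorem 3.** Fix $0<\epsilon\le\min\{G,S\}/500$, a budget $(N,M,r,W,T)$ and finite numbers $\Omega,\bar\mu,\bar c$. The following holds for all sufficiently large $n$ and $q$.

Let $U=\{u\in\mathbb R^q:\|u\|\le\rho\}$, and let $\omega:U\to[0,\Omega]$ be any continuous strongly convex function. Consider a smoothing method with this budget that uses $\omega$ in (4), and whose queries satisfy $\mu\le\bar\mu$ and $\|c\|_1\le\bar c$. Suppose that for $f=0$ it finds an $\epsilon$-approximate solution for every continuous convex $Q$ and all data satisfying Assumption 1. Then (14) holds, with the same absolute constant $c_0$.

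*Proof.* Normalize as before, so that $\rho=2$. At points of norm at most $\sqrt3$, the subgradients of $\omega$ have norm at most $\Omega/(2-\sqrt3)\le\Lambda:=4\Omega$.

Take the parameters and instances from the proof of Theorem 2. Choose $\delta$ with $\bar\mu\sqrt{2\Lambda\delta}\le\zeta/4$. Apply Lemma 2 with $q_1=2+Jk+J$, and identify the dual space of Section 4.1 isometrically with $\mathcal E$.

The offset $b_\xi$ takes finitely many values. Hence some constant $\bar v$ bounds $\|Ax+b\|$ on $X$ and bounds $\|\widehat Ax+\widehat b\|$ for all admissible queries. Define
$$Q(u)=(\bar v+\bar\mu\Lambda)\operatorname{dist}(u,U_0).$$
Projection on $U_0$ does not decrease the objective in (2), so $h$ is the same function as before.

Consider a query, and put $v=\widehat Ax+\widehat b$. Let $u$ maximize $\langle v,\cdot\rangle-\mu\omega$ over $U_0$. Since $U_0$ lies in the interior of $U$, there is $y\in\partial\omega(u)$ such that $v-\mu y$ is normal to $U_0$ at $u$. This vector has norm at most $\bar v+\bar\mu\Lambda$, so it lies in $\partial Q(u)$. Thus $u$ is also the maximizer of (4) over $U$.

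If $u=0$, it belongs to every $U(I)$. Otherwise let $y'$ be the projection of $y$ on $\mathcal E$. When $y'\ne0$, the subgradient inequality and Lemma 2, applied at $u'=\|u\|y'/\|y'\|$, give
$$\|y'\|\,\|u\|-\langle y',u\rangle\le\delta\|u\|.$$
This is trivial when $y'=0$. It follows that
$$\Big\|y'-\frac{\|y'\|}{\|u\|}u\Big\|^2=\frac{2\|y'\|}{\|u\|}\big(\|y'\|\,\|u\|-\langle y',u\rangle\big)\le2\Lambda\delta.$$
Hence $u$ satisfies (11) with $\mu'=\mu\|y'\|/\|u\|$ and $d=\mu'u-\mu y'$, where $\|d\|\le\zeta/4$.

The proof of Theorem 2 used the prox-function only through (11) and the uniqueness of the maximizer. It therefore applies without further change. ∎

## 5 Concluding remarks

We have determined the high-dimensional sample complexity of mini-batch smoothing when the operator inside the maximum is an expectation. With fresh batches, smoothing reduces the number of iterations to order $1/\epsilon$, but the number of samples stays at the order $\epsilon^{-4}$ of the plain mini-batch subgradient method. Using each sample in $r$ iterations saves a factor of order $r^2$, until the statistical limit $\epsilon^{-2}$ is reached at $r$ of order $G/\epsilon$. A primal-dual method reaches that limit while using each sample once.

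The results have three limitations.

- The lower bound on $M$ uses rare large offsets, which a variance bound permits. We do not determine the sample complexity for uniformly bounded noise.
- The lower bound on $W$ holds for bounded noise, but it charges for a sample whenever it is used. It does not bound the arithmetic cost of a method that stores an averaged operator.
- Theorem 3 treats prox-functions on the ball that are fixed before $Q$. Prox-functions adapted to a particular pair $(U,Q)$ may do better.
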